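\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\title{\bf A Simpler Proof of the Bounds on the Inefficiency Ratio of Stable
Equilibria in Load Balancing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mamageishvili and Penna proved that, on identical machines, an allocation
minimizing the sum of the squared loads has makespan at most $4/3$ times the
optimum. Equivalently, the inefficiency ratio of stable equilibria in these load
balancing games is at most $4/3$. We give a short proof of this theorem, in which
one exchange of jobs and the identity $p^2+q^2-t^2-(p+q-t)^2=2(p-t)(t-q)$ replace
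the original case analysis. We also include a brief verification of their lower
bound of $7/6$. The proof of the upper bound remains valid when the square is
replaced by any strictly convex function, and $4/3$ is the best constant that
holds for all such functions.
\end{abstract}

\section{Introduction}

In a load balancing game, weighted jobs choose among identical machines, and each
job prefers a machine with small load. The quality of the outcome is measured by
the \emph{makespan}, the largest load. Selfish moves are governed by a different
quantity, the sum of the squared loads, which is a potential for the game. The
\emph{inefficiency ratio of stable equilibria (IRSE)} of Asadpour and
Saberi~\cite{AS} measures the disagreement between the two:
\begin{quote}
\emph{By what factor can an allocation with the least sum of squared loads miss
the optimal makespan?}
\end{quote}
Asadpour and Saberi placed this factor between $19/18$ and $3/2$, using an example
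from~\cite{AAWY} for the lower bound. Mamageishvili and Penna~\cite{MP} narrowed
the range to
\[
7/6\;\le\; \mathit{IRSE}\;\le\; 4/3 .
\]
Most of their work goes into the upper bound, and the purpose of this note is to
simplify that proof. Section~\ref{sec:lower} verifies their lower bound, and
Section~\ref{sec:upper} gives the new proof of the upper bound. No result from the
literature is used in either section.

\subsection{Significance of the proof and related work}

The \emph{price of anarchy}~\cite{KP} and the \emph{price of
stability}~\cite{ADKTWR} compare the optimum with the worst and the best
equilibrium. For pure equilibria on $m$ identical machines they equal
$2-\frac{2}{m+1}$ and $1$ (see~\cite{AGT}). The IRSE looks only at the equilibria
of minimum potential, which certain noisy best-response dynamics select in the
long run~\cite{Blume,AS}. The same notion is studied for network design
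in~\cite{KM}.

The only earlier proof of the $4/3$ bound that we know is the one in~\cite{MP},
and we keep its plan. If some machine is overloaded, an exchange among three
machines shows that every machine holds heavy jobs, and there are then too many
heavy jobs to fit in an optimal allocation. In~\cite[Section~4.1]{MP} the jobs of
a machine are sorted, two bundles are extracted, and the lighter bundle goes to
the least loaded machine. The change in the potential is a quadratic expression
in six variables. Its sign is found by successive substitutions, under nested case
distinctions on the load of the machine and on the sizes of the bundles.

Our simplification is to send just \emph{one small job} to the least loaded
machine. The equilibrium condition for that job then shows that the exchange
amounts to bringing two loads closer together, twice. Nothing has to be sorted or
estimated, and the only alternative to consider is that the potential has already
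dropped before this job is sent. The proof also makes no use of the square beyond
its strict convexity (see Section~\ref{sec:conclusions}).

The remaining ingredients are classical. Bringing two numbers closer together is
the transfer principle of majorization~\cite{MO}. Separating the jobs at one third
of the optimum goes back to Graham~\cite{Graham}. We phrase the final count as a
weighting argument of the kind used in bin packing~\cite{JDUGG}, with a rounding
similar to the dual feasible functions of~\cite{FS}.

\section{Preliminaries}\label{sec:prelim}

An instance consists of $m$ identical machines and finitely many jobs of positive
weight. An \emph{allocation} assigns each job to a machine, and the \emph{load}
$l_j$ is the total weight assigned to machine $j$. A \emph{social optimum}
minimizes the makespan $\max_j l_j$. A \emph{potential optimum} minimizes the
\emph{potential} $l_1^2+\dots+l_m^2$. The IRSE is the supremum, over all instances
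and all their potential optima, of the makespan divided by that of a social
optimum.

If two loads $p$ and $q$ are replaced by $t$ and $p+q-t$, the potential drops by
$2(p-t)(t-q)$. This gives the only property of the potential needed for the upper
bound.
\begin{quote}
{\bf Balancing rule.} Replacing two loads $p,q$ by $t$ and $p+q-t$ does not
increase the potential if $q\le t\le p$, and strictly decreases it if $q<t<p$.
\end{quote}
The rule is a statement about numbers, so it applies whether or not the new loads
come from an allocation.

Consider a potential optimum in which machine $m$ has the least load. It satisfies
the Nash equilibrium condition
\begin{equation}\label{eq:nash}
l_j-w\;\le\; l_m\qquad\text{for every job of weight $w$ on any machine $j$.}
\end{equation}
Indeed, if $l_m<l_j-w<l_j$, then moving the job to machine $m$ decreases the
potential by the balancing rule.

\section{Lower bound}\label{sec:lower}

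The instance and the idea of this section are those of~\cite{MP}. We only condense
the verification into one formula.

\begin{theorem}[\cite{MP}]\label{th:lower}
On identical machines, $\mathit{IRSE}\ge 7/6$.
\end{theorem}

\begin{proof}
Let $k\ge2$ and $m=k+1$. Take one job of weight $b=(5k-1)/2$, three jobs of weight
$k$, and two jobs of each weight $k+1,\dots,2k-1$. Consider the allocations
\begin{align*}
A:&\quad \{b,k\},\quad \{k+j,\,2k-1-j\}\ \text{ for } 0\le j\le k-1;\\
B:&\quad \{b\},\quad \{k,k,k\},\quad \{k+j,\,2k-j\}\ \text{ for } 1\le j\le k-1 .
\end{align*}
Their makespans are $(7k-1)/2$ and $3k$, respectively.

In any allocation, the machine holding $b$ has load $b+t$ with $t=0$ or $t\ge k$,
and the other $k$ machines share the weight $3k^2-t$. By the Cauchy--Schwarz
inequality the potential is at least
\[
(b+t)^2+\frac{(3k^2-t)^2}{k}\;=\;b^2+9k^3+\frac{k+1}{k}\,t\,(t-k)\;\ge\; b^2+9k^3 .
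\]
In $A$ we have $t=k$ and the other $k$ loads are equal, so $A$ attains this bound
and is a potential optimum. Hence $\mathit{IRSE}\ge(7k-1)/(6k)$ for every $k\ge2$.
\end{proof}

\section{Simplified upper bound}\label{sec:upper}

Scale the weights so that the optimal makespan is $3$, and fix a potential optimum
with loads $l_1\ge\dots\ge l_m$. Every job weighs at most $3$, and $l_m\le3$ by
averaging. Call a job \emph{small} if it weighs at most $1$, and \emph{large}
otherwise.

\begin{theorem}[\cite{MP}]\label{th:upper}
On identical machines, $\mathit{IRSE}\le 4/3$.
\end{theorem}

\begin{proof}
Suppose that $l_1>4$. By~\eqref{eq:nash}, each job on machine $1$ weighs at least
$l_1-l_m>1$, so it is large. The following lemma is proved in
Section~\ref{sec:lemma}.

\begin{lemma}\label{le:large}
If $l_1>4$, then on every machine the large jobs have total weight more than $2$.
\end{lemma}

Give a job the \emph{score} $0$, $1$ or $2$ according to whether its weight lies
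in $(0,1]$, $(1,2]$ or $(2,3]$. A job scores less than its weight. So in a social
optimum each machine scores less than $3$, and the total score is at most $2m$.

On the other hand, a large job scores at least half its weight. So in the
potential optimum each machine scores more than $1$ by the lemma, hence at least
$2$, and machine $1$ scores at least $l_1/2>2$. The total score exceeds $2m$, a
contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{le:large}}\label{sec:lemma}

Throughout, $l_1,\dots,l_m$ denote the original loads. Suppose that the large jobs
on machine $i$ weigh at most $2$ in total. Then $i\ne1$. Since $l_1>3$, machine $1$
holds at least two jobs, so one of them has weight $s\le l_1/2$.

Move this job to machine $i$. The load there becomes $l_i+s\ge l_m+s\ge l_1$
by~\eqref{eq:nash}, but the large jobs account for at most $2+l_1/2<l_1$ of it. We
can therefore transfer small jobs from machine $i$ to machine $1$, one at a time,
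until the load of machine $i$ first falls below $l_1$. At least one job is
transferred, and the resulting load $a$ of machine $i$ satisfies
$a\ge l_1-1>3$. Thus
\[
l_m<a<l_1 .
\]
Only machines $1$ and $i$ have changed. If $a>l_i$, the potential has decreased by
the balancing rule, which is impossible. Hence $l_m<a\le l_i$, and in particular
$i\ne m$.

Now pass any one of the transferred jobs, of weight $w\le 1$, on to machine $m$.
This job was originally on machine $i$, so~\eqref{eq:nash} gives
$l_i-w\le l_m<a$. Writing $u=l_m+l_i-a$, we get
\[
u<l_m+w\le4<l_1 .
\]
The total change in the loads of machines $1,i,m$ can be written in two steps:
\[
(l_1,\ l_i,\ l_m)\ \longrightarrow\ (l_1,\ a,\ u)\ \longrightarrow\
(l_1+l_i-a-w,\ \ a,\ \ l_m+w).
\]
Each step changes two entries and preserves their sum. By the balancing rule, the
first does not increase the potential because $l_m<a\le l_i$, and the second
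strictly decreases it because $u<l_m+w<l_1$. This contradicts the optimality of
the original allocation. \qed

\section{Conclusions}\label{sec:conclusions}

We have reproved the bounds $7/6\le\mathit{IRSE}\le4/3$ without narrowing the gap
between them. Mamageishvili and Penna expect their lower bound to be tight. The
simplified proof yields a more general upper bound, and this in turn shows that
convexity alone cannot give a constant below $4/3$.

\begin{proposition}
Let $f\colon[0,\infty)\to\mathbb{R}$ be strictly convex. On identical machines, an
allocation has makespan at most $4/3$ times the optimum whenever $\sum_j f(l_j)$
cannot be decreased by reallocating jobs among at most three machines. No smaller
constant works for all such $f$, even for global minimizers.
\end{proposition}

\begin{proof}
If $q<t<p$, strict convexity gives $f(t)+f(p+q-t)<f(p)+f(q)$. Hence the balancing
rule holds for the potential $\sum_j f(l_j)$. Sections~\ref{sec:prelim}
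and~\ref{sec:upper} use only this rule and reallocations among at most three
machines, which proves the first claim.

For the second, take the instance of Theorem~\ref{th:lower} with $b=3k-2$ instead,
and let $f(x)=(k+2)^{-x}$. All loads in $A$ are at least $3k-1$, so its potential
is at most $(k+1)f(3k-1)<f(b)$. As $f$ is positive, no minimizer leaves the job $b$
alone on a machine. Every minimizer therefore has makespan at least $b+k=4k-2$,
while $B$ has makespan $3k$. The ratio $(4k-2)/(3k)$ tends to $4/3$.
\end{proof}

In particular, the bound $4/3$ holds for the minimizers of the $L_p$-norm of the
loads, for every $1<p<\infty$. The function in the last example depends on $k$, so
the example does not show that $4/3$ is tight for any fixed norm.

\end{document}
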